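# THE GUIDED BASIS ALGORITHM: A LEAVING RULE UNDER WHICH NO VARIABLE NEED ENTER TWICE AT A VERTEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper presents a rule for breaking ties in the ratio test of the primal simplex method. It applies to every linear program with $n$ variables that has an optimal solution. Whatever entering variables have been chosen, every nonoptimal basis that is reached has an improving variable that has not entered since the last nondegenerate pivot. Any entering rule that skips repeats therefore makes at most $n$ consecutive degenerate pivots. So does the unmodified least recently entered rule, and related bounds hold for Zadeh's rule and Random-Edge.

When all basic feasible solutions are 0/1 vectors, Dantzig's rule with repeats skipped makes a strongly polynomial number of pivots, degenerate ones included. If the matrix is also totally unimodular, so do the least recently entered rule, Zadeh's rule and, in expectation, Random-Edge.

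The leaving rule runs in polynomial time, but it consults optimal solutions of two linear programs. The results thus bound pivots and do not give a faster way to solve linear programs.

## 1. INTRODUCTION

Degeneracy allows the simplex method to pivot for a long time without moving. For assignment problems, Barr, Glover and Klingman [1] met this difficulty by prescribing only the leaving arc. Their alternating basis algorithm stays within a special subset of the bases and is finite for every choice of entering arcs. Cunningham [3] found such bases for all networks. He later showed [4] that they also limit runs of degenerate pivots to polynomial length, provided the entering rule is reasonable, for instance if it prices the arcs in rotation. On networks, then, the ratio test can deal with degeneracy while pricing is designed largely for other purposes.

For general linear programs this division of labor has been missing. The lexicographic rule [5] leaves the entering variable free but guarantees only finiteness. The known polynomial bounds on degenerate pivots prescribe the entering variable. Kabadi and Punnen [10] gave such a rule for totally unimodular matrices. Kukharenko and Sanità [12] gave one for all linear programs. It leaves a nonoptimal vertex in linearly many pivots by choosing each entering variable from the support of a known improving direction. Black, Kafer and Sanità [2] control in addition the edge along which the vertex is left, and Sanità [15] obtains polynomially long pivot sequences on 0/1 polytopes.

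This paper shows that the known direction can be confined to the ratio test. We give a single leaving rule, the guided basis (GB) rule, with the following properties on every linear program that has an optimal solution.

1. No variable ever needs to enter twice in one run of degenerate pivots. An arbitrary entering rule that skips repeats makes at most $n$ such pivots in a row. This includes the last run, at an optimal vertex.
2. Three classical rules need no modification. The least recently entered rule and Zadeh's rule average at most $n$ pivots per vertex visited. Random-Edge has runs of polynomial expected length.
3. Kitahara and Mizuno [11] bound the number of distinct vertices visited by Dantzig's rule in terms of the ratio between the largest and smallest positive basic values. With repeats skipped, their bound holds for all pivots, up to a factor $O(n)$.
4. If the tableau entries are also bounded, similar bounds on all pivots hold for the rules in (2). They also hold for any entering rule that is applied in rounds without repetition.

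To our knowledge, no leaving rule with guarantees (1) and (2) was known for general linear programs. None of these entering rules sees the direction that guides the ratio test.

The closest earlier work is [12], from which we take the idea of a guiding direction and its update in a degenerate pivot. That paper also combines its own entering rule with the analysis of [11]. Three points are new here. The guide survives the entry of arbitrary variables. It can be carried through nondegenerate pivots at a controlled cost. And an analogous device finishes the work at an optimal vertex.

Like the rules of [2, 12, 15], ours requires auxiliary information. Section 5 explains why a requirement of this kind cannot be avoided, and says which entering rules are not covered.

## 2. BACKGROUND MATERIAL

We consider the problem

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\; x\ge 0,$$

where $A$ is an $m\times n$ matrix of rank $m$ with columns $A_j$. We assume throughout that the problem has an optimal solution and that a feasible basis is given. The *gap* of a feasible point is its cost minus the optimal cost.

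Let $B$ be a feasible basis with basic solution $x$. The tableau entries $a_{lj}$ are defined by $A_j=\sum_{l\in B}a_{lj}A_l$. For $j\notin B$, let $r^j$ be the vector with $1$ in position $j$, with $-a_{lj}$ in each position $l\in B$, and with $0$ elsewhere. The reduced cost of $j$ is $\bar c_j=c^Tr^j$. Every $w$ with $Aw=0$ satisfies

$$w=\sum_{j\notin B}w_jr^j,\qquad c^Tw=\sum_{j\notin B}\bar c_jw_j. \tag{1}$$

A nonbasic variable is *improving* if its reduced cost is negative. A basis is *optimal* if it has no improving variable. A degenerate optimal vertex may have bases that are not optimal.

In a pivot, the entering rule selects an improving variable $e$. The ratio test computes

$$\theta=\min\{x_l/a_{le}: l\in B,\ a_{le}>0\}.$$

Let $T$ be the set of indices that attain this minimum. The leaving rule removes one member of $T$ from the basis, and $x$ becomes $x+\theta r^e$. The pivot is *degenerate* if $\theta=0$. A *stall* is a maximal run of consecutive degenerate pivots.

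We use the following entering rules. Their ties may be broken arbitrarily.

- A *non-repeating* rule is any rule that never selects a variable that has already entered during the current stall. In particular, the *non-repeating Dantzig rule* selects the most negative reduced cost among the remaining variables. It is not evident that such a rule always has an improving variable to select.
- The *least recently entered* rule (see [6]) selects an improving variable whose latest entry is earliest. Variables that have never entered come first.
- *Zadeh's rule* [16] selects an improving variable that has entered least often.
- A *round rule* selects any improving variable that has not entered during the current round. When there is none, it begins a new round. Any pricing scheme can be used within the rounds.
- A *$\rho$-random* rule gives every improving variable probability at least $\rho$, conditionally on the past. Random-Edge selects uniformly and is $\rho$-random with $\rho=1/(n-m)$.

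## 3. GUIDED BASIS DEFINITION AND PROPERTIES

The alternating bases of [1] are the bases that remain feasible under one fixed perturbation of the right-hand side [14]. The bases used here also remain feasible under a perturbation. In our case the perturbation is held by nonbasic variables, and each of them gives up its share when it enters.

**Definition:** Let $B$ be a feasible basis with solution $x$. A *guide* for $B$ is a vector $w$ such that $Aw=0$ and $w_j\ge0$ whenever $x_j=0$. Its *reserve* is

$$R=\{j\notin B: w_j>0\}.$$

**Remark 1:** If $t$ is feasible, then $t-x$ is a guide. If $x$ is optimal, then every guide satisfies $c^Tw\ge0$.

**Proof:** The first statement is immediate. For the second, $x+\eta w$ is feasible for all small $\eta>0$. ∎

**Remark 2:** Let $w$ be a guide and let $e$ be any improving variable. Let the leaving variable be an index $l\in T$ that minimizes $w_l/a_{le}$. Call this minimum $\omega$, and put

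$$w'=w+\omega r^e.$$

Then $w'$ is a guide for the new basis. Its reserve is $R\setminus\{e\}$, and it agrees with $w$ on that set. If the pivot is degenerate, then $c^Tw'\le c^Tw$.

**Proof:** Clearly $Aw'=0$. If $\theta=0$, every $j\in T$ has $x_j=0$ and hence $w_j\ge0$. So $\omega\ge0$ in this case, and $c^Tw'=c^Tw+\omega\bar c_e\le c^Tw$.

Let $x'=x+\theta r^e$, and suppose that $x'_j=0$. There are three cases.

- If $r^e_j=0$, then $x_j=0$ and $w'_j=w_j\ge0$.
- If $r^e_j<0$, then $j\in T$, and $w'_j=w_j-\omega a_{je}\ge0$ by the choice of $\omega$.
- If $r^e_j>0$, then $x_j=0$ and $\theta=0$. Hence $\omega\ge0$ and $w'_j\ge w_j\ge0$.

Thus $w'$ is a guide. The leaving variable has $w'_l=0$, and the other variables outside the new basis keep their values. ∎

At an optimal vertex there is no improving guide, so a second construction is needed. It protects the members of one optimal basis, an idea familiar from proofs that short pivot sequences exist [9].

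Let $x$ be an optimal vertex, $B_0$ a basis for it, and $P\subseteq B_0$ its support. Put

$$h=\sum_{l\in B_0}\varepsilon^lA_l,$$

with $\varepsilon>0$ chosen so that $A_B^{-1}h$ has no zero coordinate for any basis $B$. Such an $\varepsilon$ exists because each of these finitely many coordinates is a nonzero polynomial in $\varepsilon$. Consider the problem

$$\text{minimize } c^Ty\quad\text{subject to}\quad Ay=h,\quad y_j\ge0\ \ (j\notin P). \tag{2}$$

The basis $B_0$ is feasible for (2). Problem (2) is also bounded, since an improving ray would be a guide of negative cost at $x$, contrary to Remark 1. The columns in $P$ are independent, so (2) has an optimal basis $B^*\supseteq P$.

Let $y^*$ be the solution of $B^*$ and $\sigma$ its vector of reduced costs. Then $\sigma\ge0$, $\sigma$ vanishes on $B^*$, and $c^Tw=\sigma^Tw$ whenever $Aw=0$.

**Definition:** A basis $B\supseteq P$ is *directed toward* $B^*$ if its basic solution $y$ of $Ay=h$ satisfies $y_l>0$ for all $l\in B\setminus B^*$. Its *reserve* is $R=B^*\setminus B$.

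Every such basis is a basis for $x$. The basis $B_0$ is directed toward $B^*$.

**Remark 3:** Let $B$ be directed toward $B^*$, and suppose that $B$ is not optimal.

a) Some member of $R$ is improving.

b) For every improving $e$, the set $L=\{l\in B\setminus B^*:a_{le}>0\}$ is a nonempty subset of $T$. If the leaving variable minimizes $y_l/a_{le}$ over $L$, then the new basis is directed toward $B^*$ and has reserve $R\setminus\{e\}$.

**Proof:** a) If $\sigma$ vanished on $B$, it would be the reduced cost vector of $B$, and $B$ would be optimal. So $\sigma_l>0$ for some $l\in B\setminus B^*$, and

$$c^T(y-y^*)=\sigma^T(y-y^*)=\sum_{l\in B\setminus B^*}\sigma_ly_l>0.$$

On the other hand, (1) gives $c^T(y^*-y)=\sum_{j\in R}\bar c_jy^*_j$. Since $R$ is disjoint from $P$, we have $y_j^*\ge0$ on $R$. Hence $\bar c_j<0$ for some $j\in R$.

b) We have

$$0>\bar c_e=\sigma^Tr^e=\sigma_e-\sum_{l\in B}\sigma_la_{le}.$$

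So some $l\in B$ has $\sigma_l>0$ and $a_{le}>0$, and this $l$ belongs to $L$. Every member of $L$ lies outside $P$ and therefore has $x_l=0$. Thus $\theta=0$ and $L\subseteq T$.

Let $\tau>0$ be the minimum of $y_l/a_{le}$ over $L$. The new basic solution of $Ay=h$ is $y+\tau r^e$. Its basic coordinates outside $B^*$ are nonnegative by the choice of $\tau$ and nonzero by the choice of $h$. No member of $B^*$ has left the basis. ∎

### Guided Basis (GB) Algorithm

Fix an optimal basic solution $t$. The pivots are grouped into *epochs*. In every pivot the entering rule may select any improving variable.

1. If the current solution $x$ is optimal, go to step 3. Otherwise begin an *ordinary epoch*. Set $w=t-x$, and let $G>0$ be the gap of $x$, so that $c^Tw=-G$.
2. Pivot, choosing the leaving variable and updating $w$ as in Remark 2. Repeat as long as $c^Tw\le-G/2$. Then return to step 1.
3. Begin the *final epoch*. Compute $h$ and $B^*$ from the current basis. Pivot as in Remark 3 until the basis is optimal.

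By Remark 1, an ordinary epoch ends as soon as an optimal vertex is reached. Every pivot of the algorithm is a legitimate simplex pivot, since the leaving variable always belongs to $T$.

**Lemma 1:** For every choice of entering variables, the following statements hold.

a) Every ordinary epoch that ends does so with a nondegenerate pivot. Hence each stall lies within one epoch.

b) An epoch begins with $|R|\le m$. The set $R$ changes only by losing the entering variable. In particular, no current member of $R$ has entered during the epoch.

c) At every nonoptimal basis, some member of $R$ is improving. In an ordinary epoch, some $j\in R$ satisfies

$$\bar c_j\le-\frac{G}{2\|t\|_1}.$$

**Proof:** Part a) holds because degenerate pivots do not increase $c^Tw$.

For b), the initial reserve is contained in the support of $t$ or in $B^*$. Remarks 2 and 3 give the rest.

For c), the final epoch is covered by Remark 3. In an ordinary epoch, $w_j=t_j$ for all $j\in R$, so (1) gives

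$$\sum_{j\in R}t_j\bar c_j=c^Tw\le-G/2 .$$

The weights $t_j$ are positive and sum to at most $\|t\|_1$. ∎

We can now state the main result.

**Theorem 1:** Apply the GB algorithm to a linear program that has an optimal solution.

a) However the earlier entering variables were chosen, every nonoptimal basis has an improving variable that has not entered since the last nondegenerate pivot (or since the start, if there has been none). Consequently a non-repeating rule always has a choice, and each of its stalls has at most $n$ pivots.

b) Under the least recently entered rule, each epoch has at most $n$ pivots.

c) Under Zadeh's rule, the first $k$ epochs have at most $nk$ pivots together.

d) Under a round rule, each epoch has at most $2n$ pivots.

e) Under a $\rho$-random rule, each epoch has at most $m/\rho$ pivots in expectation, conditionally on the past.

The bounds in b), d) and e) also hold for each stall. Under the rules in b) and c), a run with $\nu$ nondegenerate pivots has at most $n(\nu+1)$ pivots in all.

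**Proof:** By Lemma 1, at every pivot there is an improving variable $j$ that has not entered during the current epoch.

a) The epoch contains all pivots since the last nondegenerate one, so $j$ is the required variable. Under a non-repeating rule, the variables that enter in one stall are distinct.

b) The selected variable last entered no later than $j$ did. So it has not entered during the epoch, and the variables that enter in one epoch are distinct.

c) We show by induction that no variable enters more than $k$ times in the first $k$ epochs. At any pivot of epoch $k$, the variable $j$ has entered at most $k-1$ times. The same is therefore true of the selected variable before it enters.

d) Suppose that a round begins at some pivot of the epoch. At every later pivot of the epoch, the corresponding variable $j$ has not entered during that round. So no further round begins. The epoch meets at most two rounds, and each round has at most $n$ pivots.

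e) Each pivot selects a member of $R$ with conditional probability at least $\rho$. By Lemma 1 b), this can happen at most $m$ times in an epoch.

The last two statements follow from Lemma 1 a), which also shows that there are at most $\nu+1$ epochs. ∎

The proofs of b) and e) are unaffected by pivots that are chosen in some other way. If only an occasional pivot uses the least recently entered rule, then each epoch contains at most $n$ of those pivots. The corresponding statement holds in expectation for occasional random pivots.

## 4. BOUNDS ON THE TOTAL NUMBER OF PIVOTS

If $b=0$, the starting vertex is optimal and there is only the final epoch. Assume therefore that $b\ne0$. Let $\delta$ and $\gamma$ be the smallest and the largest positive coordinate of any basic feasible solution, and put

$$K=\frac{m\gamma}{\delta}\,\ln\frac{2m\gamma}{\delta}.$$

Note that $\|t\|_1\le m\gamma$. Also, every nondegenerate pivot has $\theta\ge\delta$, because $\theta$ is the new value of the entering variable.

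The next lemma is the argument of Kitahara and Mizuno [11]. We include the proof for completeness.

**Lemma 2:** Let $x^0,x^1,\dots,x^q$ be basic feasible solutions, of which only the last may be optimal. Suppose that each step multiplies the gap by at most $1-\alpha$, where $0<\alpha\le1/2$. Then

$$q\le\frac{n-m}{\alpha}\,\ln\frac{2m\gamma}{\delta}.$$

**Proof:** Let $s\ge0$ be the reduced cost vector of an optimal basis. The gap of a feasible $x$ is $s^Tx$, and $s$ has at most $n-m$ positive coordinates. Put

$$k=\lfloor\alpha^{-1}\ln(m\gamma/\delta)\rfloor+1\le\alpha^{-1}\ln(2m\gamma/\delta).$$

Suppose that $x^i$ has gap $g>0$. It has at most $m$ positive coordinates, so $s_jx^i_j\ge g/m$ for some $j$. For this $j$ we have $x^i_j>0$ and $s_j\ge g/(m\gamma)$.

After $k$ or more further steps, the gap is less than $g\delta/(m\gamma)$. Then $x_j<\delta$, and so $x_j=0$. Thus every block of $k$ steps permanently sets to zero a new variable with $s_j>0$. After at most $n-m$ blocks the gap is zero. ∎

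**Theorem 2:** On every linear program that has an optimal solution and has $b\neq0$, the GB algorithm with the non-repeating Dantzig rule reaches an optimal basis in at most

$$(n+1)\bigl(2(n-m)K+1\bigr)$$

pivots.

**Proof:** Consider a nondegenerate pivot. It belongs to an ordinary epoch. The variable $j$ of Lemma 1 c) has not entered during this epoch, so the rule is permitted to select it. Hence

$$\bar c_e\le\bar c_j\le-\frac{G}{2m\gamma}.$$

The cost falls by $\theta|\bar c_e|\ge\delta G/(2m\gamma)$, and $G$ is at least the current gap. Lemma 2 with $\alpha=\delta/(2m\gamma)$ shows that there are $\nu\le2(n-m)K$ nondegenerate pivots. There are at most $\nu+1$ stalls, and by Theorem 1 a) each has at most $n$ pivots. ∎

The other rules of Section 2 ignore the size of the reduced costs, so they may take nondegenerate pivots that gain almost nothing. This is the reason for keeping the guide after a nondegenerate pivot. When the tableau entries are bounded, a small gain can do only a little damage to the guide.

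Let $\kappa\ge1$ be an upper bound on $|a_{lj}|$ over all feasible bases.

**Lemma 3:** For every choice of entering variables, each completed ordinary epoch multiplies the gap by at most $1-\delta/(2\kappa m\gamma)$.

**Proof:** Consider a nondegenerate pivot in the epoch, with $e$ entering and $l$ leaving. By (1), $w_l=-\sum_{j\in R}t_ja_{lj}$. Therefore

$$\omega=-\sum_{j\in R}t_j\,\frac{a_{lj}}{a_{le}}.$$

The quotient $a_{lj}/a_{le}$ is the entry in row $e$ and column $j$ of the new tableau. So $|\omega|\le\kappa m\gamma$. The pivot thus raises $c^Tw$ by at most $\kappa m\gamma|\bar c_e|$, while it lowers $c^Tx$ by at least $\delta|\bar c_e|$.

Degenerate pivots do not raise $c^Tw$. It follows that

$$c^Tx+\frac{\delta}{\kappa m\gamma}\,c^Tw$$

never increases during the epoch. Over the whole epoch, $c^Tw$ rises from $-G$ to more than $-G/2$. Hence $c^Tx$ falls by at least $\delta G/(2\kappa m\gamma)$. ∎

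**Theorem 3:** Consider a linear program that has an optimal solution and has $b\ne0$. Put

$$E=2(n-m)\kappa K+1.$$

The number of pivots that the GB algorithm makes to reach an optimal basis is

a) at most $nE$ under the least recently entered rule and under Zadeh's rule;

b) at most $2nE$ under every round rule;

c) at most $mE/\rho$ in expectation under every $\rho$-random rule.

**Proof:** Apply Lemma 2 to the solutions at which successive epochs begin, with the value of $\alpha$ given by Lemma 3. There are at most $E-1$ ordinary epochs and one final epoch. Theorem 1 bounds their lengths. ∎

**Corollary:** Suppose that the problem has an optimal solution and that all its basic feasible solutions are 0/1 vectors. Use the GB leaving rule.

a) The non-repeating Dantzig rule makes $O(n^2m\log 2m)$ pivots.

b) If $A$ is also totally unimodular, the same bound holds for the least recently entered rule, Zadeh's rule and every round rule. Random-Edge then makes $O(n^2m^2\log 2m)$ pivots in expectation.

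**Proof:** If $b=0$, use Theorem 1. Otherwise $\delta=\gamma=1$, so $K=m\ln 2m$. Total unimodularity allows $\kappa=1$. ∎

For a totally unimodular $A$ and any integral $b$, we have $\delta\ge1$ and $\gamma\le\|b\|_1$. The bounds are then polynomial in $n$ and $\|b\|_1$.

Some dependence on the data is necessary in Theorem 3. Zadeh's rule [7] and Random-Edge [8] take superpolynomially many pivots on certain nondegenerate problems, where the leaving rule has no choice.

## 5. COMPUTATIONAL CONSIDERATIONS

We close with the cost and the scope of the GB rule. No computational tests are reported.

a) Each pivot updates one extra column, $w$ or $y$, and makes one extra ratio test. The numbers stay of polynomial length, because $w=\sum_{j\in R}t_jr^j$ and $y$ is a basic solution.

b) The algorithm solves two auxiliary linear programs, one for $t$ and one for $B^*$. For integral $A$ one may take $\varepsilon=1/(D+2)$, where $D$ is an integer bound on the absolute values of the $m\times m$ subdeterminants. Each coordinate of $A_B^{-1}h$, multiplied by $\det A_B$, is a nonzero polynomial in $\varepsilon$ with integer coefficients of absolute value at most $D$. Its lowest term then outweighs the others. So the leaving rule runs in polynomial time for rational data.

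c) Work of this kind is inherent in any general guarantee against stalling. A leaving rule with a polynomial bound on stalls decides, in polynomially many pivots, whether $\min\{c^Tx:Ax=0,\ x\ge0\}$ is bounded. That question is as hard as linear programming [13]. The GB rule moves all of this work out of the pricing step.

d) The bound $n$ in Theorem 1 a) and b) cannot be improved by more than one. Minimize $-\sum_j jx_j$ subject to $\sum_jx_j=0$ and $x\ge0$, starting from the basis $\{1\}$. The variables $2,3,\dots,n$ can enter in this order, and every leaving variable is forced.

e) Like the algorithm of [1], the GB algorithm can be made finite for completely arbitrary entering choices. While $R$ is fixed in an ordinary epoch, Remark 2 is the usual ratio test for the right-hand side $b-\eta\sum_{j\in R}t_jA_j$ with infinitesimal $\eta>0$. Break its remaining ties by the lexicographic rule, restarted whenever $R$ changes or an epoch begins. This prevents cycling. In the final epoch, $c^Ty$ decreases at every pivot.

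f) We prove no polynomial bound for Dantzig's rule, Bland's rule or pricing in rotation when repeats are allowed without restriction. We also do not know whether the factor $\kappa$ can be removed from Theorem 3 for 0/1 problems.
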